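# Strict Feasibility in $P_*$-Complementarity Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a nonlinear complementarity problem with a continuous $P_*$-map is strictly feasible if and only if its solution set is nonempty and bounded. We derive both implications from a single inequality for the problem truncated to a box. The only result quoted is the Brouwer fixed-point theorem, and the proof needs no topological degree, homotopy, or passage to subsequences. We also give a brief proof of their theorem of the alternative for continuous maps.

**Key Words.** Complementarity problems, strict feasibility, $P_*$-maps, bounded solution sets, Brouwer fixed-point theorem.

## 1. Introduction

Inequalities between vectors in $R^n$ are understood componentwise. We put $e=(1,\ldots,1)^T$ and $\|x\|=\max_i|x_i|$, and we let $[x]_+$ be the vector with components $\max\{0,x_i\}$. Given a continuous map $f:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

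$$\text{(CP)}\qquad x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0.$$

The CP is called strictly feasible if some $u>0$ satisfies $f(u)>0$. It is enough to find $x\ge0$ with $f(x)>0$, because, by continuity, $u=x+\epsilon e$ will then serve for small $\epsilon>0$.

Strict feasibility is a standing hypothesis for many interior-point methods, and it is tied to the size of the solution set. For continuous monotone maps, it holds exactly when that set is nonempty and bounded; see Karamardian (Ref. 1) and McLinden (Ref. 2). He and Ng (Ref. 3) obtained such an equivalence for stably pseudomonotone maps. The main result of Zhao and Li (Ref. 4, Theorem 4.2) establishes it for continuous $P_*$-maps.

The proof in Ref. 4 rests on three earlier results. That a nonempty bounded solution set forces strict feasibility is imported from the theory of $P_0$-functions. There it was proved by Chen, Chen, and Kanzow (Ref. 5) for smooth maps, using the mountain pass theorem, and by Ravindran and Gowda (Ref. 6) for continuous maps, using degree theory. The existence of a solution is imported from Zhao and Han (Ref. 7), who use exceptional families of elements. Boundedness is then obtained by a subsequence argument and a reformulation of the $P_*$-property due to Zhao and Isac (Ref. 8). The book of Facchinei and Pang (Ref. 9) gives a degree-theoretic account of $P_0$- and $P_*$-problems.

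The present paper proves the full equivalence for continuous $P_*$-maps without any of these results. We truncate the problem to the box $[0,r]^n$ and compare a solution of the truncated problem with a feasible point $u$. A strictly feasible $u$ gives existence and boundedness at once. For the converse, we let $u$ be a solution and truncate the map

$$x\mapsto f(x)-(r-\|x\|)e.$$

A solution of this truncated problem with $\|x\|<r$ satisfies $f(x)>0$, while one with $\|x\|=r$ solves the original CP. The second case is impossible for large $r$.

Truncation is a classical device; see Hartman and Stampacchia (Ref. 10), Moré (Ref. 11), and López (Ref. 12). Our inequality adapts the usual boundedness estimate for linear $P_*$-problems (Ref. 13); a related expansion is formula (29) of Ref. 4. Constant shifts $f-\mu e$ also occur in Ref. 4. What we have not found in earlier work is the argument for the converse, in which the shift vanishes on the outer faces of the box and the same inequality replaces the $P_0$-theory.

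Section 2 contains the definitions and two lemmas, and Section 3 contains the proof of the main theorem. Section 4, which is independent of Section 3, reproves the theorem of the alternative in Ref. 4. Section 5 closes with some remarks.

## 2. Definitions and Basic Inequality

We use the Brouwer theorem in the following form: every continuous map of the box $B_r=[0,r]^n$, $r>0$, into itself has a fixed point.

**Definition 2.1.** See Refs. 4, 7. The map $f$ is a $P_*$-map if there is a constant $\kappa\ge0$ such that, for all $x,y\in R^n$, the numbers $d_i=(x_i-y_i)[f_i(x)-f_i(y)]$ satisfy

$$\sum_{i=1}^n d_i+\kappa\sum_{i=1}^n\max\{0,d_i\}\ge0. \tag{1}$$

This is Definition 3.2(b) of Ref. 4 with the terms regrouped.

**Definition 2.2.** A point $x\in B_r$ is an $r$-solution for a map $g:B_r\to R^n$ if, for every $i$,

$$g_i(x)\ge0\quad\text{when }x_i<r,\qquad\qquad g_i(x)\le0\quad\text{when }x_i>0. \tag{2}$$

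Directly from (2), a point $x\in B_r$ solves the CP if and only if it is an $r$-solution for $f$ and $f(x)\ge0$. The first lemma is standard; we include its proof.

**Lemma 2.1.** Every continuous map $g:B_r\to R^n$ has an $r$-solution.

**Proof.** Let $x$ be a fixed point of the continuous map $T:B_r\to B_r$ given by

$$T_i(x)=\min\{r,\max\{0,x_i-g_i(x)\}\}.$$

If $x_i<r$ and $g_i(x)<0$, then $T_i(x)>x_i$. If $x_i>0$ and $g_i(x)>0$, then $T_i(x)<x_i$. Neither can occur, so (2) holds. □

**Lemma 2.2.** Let $f$ be a $P_*$-map with constant $\kappa$, let $x$ be an $r$-solution for $f$, and let $u\in B_r$ satisfy $f(u)\ge0$. Then

$$\sum_{i=1}^n\big[(u_i-x_i)f_i(x)+x_if_i(u)\big]\le(1+\kappa)\,u^Tf(u), \tag{3}$$

and each of the $2n$ products on the left is nonnegative.

**Proof.** If $u_i>x_i$, then $x_i<r$, and so $f_i(x)\ge0$. If $u_i<x_i$, then $x_i>0$, and so $f_i(x)\le0$. Hence $(u_i-x_i)f_i(x)\ge0$ in all cases, and plainly $x_if_i(u)\ge0$.

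Let $a_i\ge0$ be the $i$th bracket in (3), and let $b_i=u_if_i(u)\ge0$. For the pair $x,u$, we have $d_i=b_i-a_i$, whence $\max\{0,d_i\}\le b_i$. Now (1) gives

$$0\le\sum_i(b_i-a_i)+\kappa\sum_i b_i,$$

which is (3). □

## 3. Equivalent Condition of Strict Feasibility

We can now prove Theorem 4.2 of Ref. 4.

**Theorem 3.1.** If $f:R^n\to R^n$ is a continuous $P_*$-map, then the following conditions are equivalent:

(a) The CP is strictly feasible.

(b) The solution set of the CP is nonempty and bounded.

**Proof.** (a) ⇒ (b). Take $u>0$ with $f(u)>0$, and put

$$C=(1+\kappa)\,u^Tf(u)\big/\min_i f_i(u).$$

Let $r>\max\{C,\|u\|\}$. By Lemma 2.2, every $r$-solution $x$ for $f$ satisfies $x_if_i(u)\le(1+\kappa)u^Tf(u)$ for all $i$, so that

$$\|x\|\le C<r. \tag{4}$$

Lemma 2.1 supplies such an $x$. By (2) and (4), we have $f(x)\ge0$, so $x$ solves the CP. Moreover, any solution of the CP is an $r$-solution for all large $r$, so its norm is at most $C$.

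(b) ⇒ (a). Let $u$ be a solution, and choose $r$ larger than the norm of every solution. By Lemma 2.1, there is an $r$-solution $x$ for the continuous map

$$g(z)=f(z)-(r-\|z\|)e.$$

Suppose that $\|x\|=r$. Then $g(x)=f(x)$, so $x$ is also an $r$-solution for $f$. Since $u^Tf(u)=0$, Lemma 2.2 gives

$$(u_i-x_i)f_i(x)=0,\qquad i=1,\ldots,n.$$

If $x_i=r$, then $u_i<x_i$, and hence $f_i(x)=0$. If $x_i<r$, then $f_i(x)\ge0$ by (2). Thus $f(x)\ge0$, and $x$ is a solution of the CP with norm $r$. This contradicts the choice of $r$.

Therefore $\|x\|<r$. By (2), we have $g(x)\ge0$, that is,

$$f(x)\ge(r-\|x\|)e>0.$$

For small $\epsilon>0$, the point $x+\epsilon e$ is strictly feasible. □

## 4. General Theorem of the Alternative

The other basic result of Ref. 4, its Theorem 2.1, requires only continuity. It is proved there by a homotopy and a case analysis. For completeness, we derive it from one fixed point in each box.

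**Definition 4.1.** See Ref. 4. Let $\mu>0$. A sequence of vectors $x^k\ge0$ with $\|x^k\|\to\infty$ is $\mu$-exceptional for $f$ if there are numbers $t^k\in(0,1)$ such that, for all $i$ and $k$,

$$f_i(x^k)=\mu-\frac{t^kx_i^k}{2(1-t^k)}\quad\text{when }x_i^k>0,\qquad\qquad f_i(x^k)\ge\mu\quad\text{when }x_i^k=0. \tag{5}$$

Such a sequence is an exceptional family for $f-\mu e$ in the sense of Isac, Bulavski, and Kalashnikov (Ref. 14). It is known that exceptional families can be treated without degree theory (Refs. 15–16). The normalization used below is the familiar one from the fixed-point proof of the Perron–Frobenius theorem.

**Theorem 4.1.** Let $f:R^n\to R^n$ be continuous, and let $\mu>0$. If the CP is not strictly feasible, then $f$ has a $\mu$-exceptional sequence.

**Proof.** Put $h(x)=[\mu e-f(x)]_+$. This map has no zero $x\ge0$, since such a point would satisfy $f(x)\ge\mu e>0$. For $k=1,2,\ldots$, the map $x\mapsto k\,h(x)/\|h(x)\|$ therefore sends $B_k$ continuously into itself. A fixed point $x^k$ satisfies

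$$\|x^k\|=k,\qquad [\mu e-f(x^k)]_+=\alpha_kx^k,\qquad\text{where }\alpha_k=\|h(x^k)\|/k>0.$$

Read componentwise, the middle equation is (5) with $t^k=2\alpha_k/(1+2\alpha_k)$. □

## 5. Final Remarks

The proof of Theorem 3.1 uses (1) only at nonnegative points. It also gives quantitative information for a continuous $P_*$-map. If the CP is strictly feasible, then every solution obeys the explicit bound (4). If it is not strictly feasible but has a solution $u$, then the second half of the proof produces a solution of norm exactly $r$ for every $r>\|u\|$.

The implication (b) ⇒ (a) holds for all continuous $P_0$-functions (Ref. 6), and we do not reprove that more general result. Our argument relies on the fact that, under (1), the inequalities $d_i\le0$ for all $i$ force $d_i=0$ for all $i$. This is a nonlinear form of column sufficiency, and a $P_0$-function need not have it. Exploiting this property is what allows degree theory to be dropped for $P_*$-maps.
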